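# Universal Compressive Sensing by White Random Convolution at Fixed Locations

Claude

*Autonomous unpublished manuscript*

*Abstract*—Known guarantees for convolution with white noise, subsampled at fixed locations, depend on the coherence $\mu$ between the sparsity basis and the Fourier basis. They say nothing for sinusoids or wavelets. We remove this dependence. With a Gaussian or Bernoulli waveform of length $O(n\log^2 n)$, a deterministic set of $m=O(S\log(en/S))$ locations suffices, with high probability, to recover all $n$-dimensional signals that are $S$-sparse in any given orthobasis. The set is computed in polynomial time without knowledge of the basis, recovery is stable and robust, and the order of $m$ is optimal. The result extends to arbitrary signal sets, with $m$ of the order of the squared Gaussian width. A Gaussian waveform of length $o(n\log n)$ cannot give such a guarantee at any set of locations.

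## I. INTRODUCTION

A signal $x\in\mathbb R^n$ is $S$-sparse in an orthobasis $\Psi$ if $x=\Psi\alpha$ and $\alpha$ has at most $S$ nonzero entries. Compressive sensing acquires it through $m\ll n$ measurements $y=Ax+e$, with $\|e\|\le\tau$, and computes

$$\hat\alpha\in\arg\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\|A\Psi\beta-y\|\le\tau.\tag{1.1}$$

Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for a matrix. A matrix with independent Gaussian entries needs $m$ of order $S\log(en/S)$, which is optimal [3]. It is also *universal*: this number does not depend on $\Psi$.

Radars and coded apertures apply a convolution instead of such a matrix. Romberg [2] showed that random convolution is universal when the sampling locations are also random. Xiang, Li and Li [1] studied a white waveform with fixed locations. Their bound contains the factor $\mu^2$, where $\mu\in[1,\sqrt n]$ is the largest modulus of an unnormalized Fourier coefficient of a basis vector. For the Fourier and Haar bases $\mu^2=n$, so the bound exceeds the dimension.

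We show that fixed locations, universality and the optimal number of samples can be had together. The price is a waveform longer than the signal by two logarithmic factors, of which one is unavoidable.

### 1.1 White random convolution with a long waveform

Let $N\ge n$, and regard $x\in\mathbb R^n$ as a vector on $\mathbb Z_N$ supported on $\{0,\dots,n-1\}$. The waveform $h\in\mathbb R^N$ has independent entries, either all standard Gaussian or all uniform on $\{-1,1\}$. For a fixed set $\Omega\subset\mathbb Z_N$ of size $m$, define

$$Ax=\frac1{\sqrt m}\big((h*x)(t)\big)_{t\in\Omega},\tag{1.2}$$

where $*$ is circular convolution. The model of [1] is the case $N=n$. Section II treats linear and two-dimensional convolution.

### 1.2 Sampling sets

The aliasing produced by $\Omega$ is described by

$$\varphi(k)=\frac1m\sum_{t\in\Omega}e^{-2\pi ikt/N}\quad(k\in\mathbb Z_N\setminus\{0\}),\qquad\varphi(0)=0.$$

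We call $\kappa=\max_k|\varphi(k)|$ the *bias* of $\Omega$. One FFT computes it. Equally spaced samples have $\kappa=1$ when $m<N$, while cyclic difference sets have $\kappa\le m^{-1/2}$. If $g$ generates $\mathbb F_{q^d}^*$, with $d\ge2$ and $N=q^d-1$, then $\Omega=\{t:g^t-g\in\mathbb F_q\}$ has $m=q$ and $\kappa\le(d-1)m^{-1/2}$, by a theorem of Katz [19].

Small bias is not enough when $N=n$. Take $n=q^2$ and let $\Omega$ omit exactly the multiples of $q$. Then $\kappa=1/(q-1)\approx m^{-1/2}$. For Gaussian $h$, there is almost surely an $x$ such that $h*x$ is the indicator of the omitted set. This signal has only $q\approx\sqrt m$ frequencies, and $Ax=0$.

### 1.3 Main results

For a nonempty subset $T$ of the unit sphere $\mathbb S^{n-1}$, the Gaussian width is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, with $g$ standard Gaussian. Below, $0<\delta\le1/2$, and $K,c_0$ are positive numerical constants. Theorems 1.1–1.3 hold for both the Gaussian and the Bernoulli ensemble.

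**Theorem 1.1**: *Given $m\le n$ and $\delta$, one can compute deterministically, in time polynomial in $n$ and $\log(1/\delta)$, a length $N\le Kn\log^2(n/\delta)$ and a set $\Omega\subset\mathbb Z_N$ with one point in each of $m$ equal intervals, such that the following holds. For every $T\subset\mathbb S^{n-1}$ with*

$$m\ge K\big(w(T)^2+\log(1/\delta)\big),\tag{1.3}$$

*we have*

$$\Pr\Big(\inf_{x\in T}\|Ax\|\ge c_0\Big)\ge1-\delta.\tag{1.4}$$

*The same is true with $N\le Kn\log(n/\delta)$ if the right side of (1.3) is multiplied by $\log(n/\delta)$.*

Up to constants, (1.3) is Gordon's condition for a matrix with independent Gaussian entries [15].

**Theorem 1.2**: *Let $N$ and $\Omega$ be as in the first part of Theorem 1.1. Let $\Psi$ be any fixed orthobasis, let $1\le S\le n$, and suppose that*

$$m\ge K\big(S\log(en/S)+\log(1/\delta)\big).$$

*With probability at least $1-\delta$, for all $\alpha\in\mathbb R^n$ and all $y=A\Psi\alpha+e$ with $\|e\|\le\tau$, every solution of (1.1) satisfies*

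$$\|\hat\alpha-\alpha\|\le\frac{\|\alpha-\alpha_S\|_1}{\sqrt S}+K\tau,\tag{1.5}$$

*where $\alpha_S$ keeps the $S$ entries of $\alpha$ of largest modulus. In particular, all $S$-sparse signals are recovered exactly from noiseless data.*

At the cost of a logarithm, any set of small bias can be used.

**Theorem 1.3**: *Let $N\ge Kn\log(N/\delta)$, and let $\Omega\subset\mathbb Z_N$ have bias $\kappa$. Then (1.4) holds for every $T\subset\mathbb S^{n-1}$ with*

$$K\kappa^2\log(N/\delta)\,\big(w(T)^2+\log(1/\delta)\big)\le1.$$

*If this condition holds with $S\log(en/S)$ in place of $w(T)^2$, so does the conclusion of Theorem 1.2.*

The length $n\log n$ cannot be reduced.

**Theorem 1.4**: *Let $h$ be Gaussian, let $n\le N=o(n\log n)$ as $n\to\infty$, and let $\Omega$ be any fixed nonempty set. For the orthonormal vectors $\psi_k(t)=\sqrt{2/n}\cos(2\pi kt/n)$, $0<k<n/2$, we have $\mathbb E\min_k\|A\psi_k\|^2\to0$.*

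Both $\psi_k$ and $-\psi_k$ are consistent with $y=0$ at noise level $\|A\psi_k\|$. Hence in this regime no decoder achieves (1.5) in the Fourier basis, even for $S=1$.

### 1.4 Related works

Random filters were proposed by Tropp et al. [4]. For arbitrary fixed locations and $\Psi=I$, Krahmer, Mendelson and Rauhut [6], improving on [5], proved the restricted isometry property (RIP) with $O(S\log^2S\log^2n)$ samples.

For a general basis, [1] states the bound $\mu^2S\log^{3/2}(n/\delta)$ for a fixed support with random signs. Zhang, Gan, Sun and Ling [7] prove the RIP with $O(\mu^2S\log^2S\log^2n)$ samples. They ask how fixed subsampling can be made compatible with other bases, and they handle several particular bases by modulating the signal before the convolution. Zero padding does not improve these bounds, since it does not reduce the Fourier coefficients of the basis vectors.

With random locations, Romberg's all-pass filter [2] recovers all sparse signals in a given basis from $S\,\mathrm{polylog}(n)$ samples. Mendelson, Rauhut and Ward [8] reach $S\log(en/S)$ for white noise, with random locations, $\Psi=I$ and $S=O(\sqrt{n/\log n})$; see also [9].

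The usual route to universality multiplies an RIP matrix by a random diagonal matrix [10], [11]. Here it would need an explicit partial Fourier matrix with the RIP at nearly linear sparsity. Even for general explicit matrices, the best order we know of is $m^{2/3-o(1)}$ [12]. We avoid this problem: the example in Section 1.2 shows that the partial Fourier matrices allowed in Theorem 1.3 need not have the RIP beyond order $\sqrt m$. Incoherence was already known to suffice for random supports [13]. Deterministic code matrices were combined with several layers of random signs in [14], for $m\le n^{1/2-\gamma}$ with fixed $\gamma>0$.

As in the small-ball method [16], [8], we prove only a lower bound on $\|Ax\|$. Our main step, Lemma 3.3, uses an exponential potential of the kind Spencer introduced for vector balancing [17]. The set $\Omega$ is found by the method of conditional expectations [18].

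## II. APPLICATIONS

### 2.1 Radar

A noise radar that transmits one burst $h$ receives the linear convolution $y_{\rm lin}(t)$, $0\le t\le N+n-2$, of $h$ with the range profile $x$. The circular sample at $t$ equals $y_{\rm lin}(t)+y_{\rm lin}(t+N)$, where the second term is present only for $t<n-1$. So at most $2m$ samples at predetermined times give $Ax$. By Theorem 1.2, one schedule serves point targets, periodic structures and profiles that are sparse in wavelets.

### 2.2 Coded aperture

Let the image have $n=n_1n_2$ pixels, indexed by $t=t_1+n_1t_2$ with $0\le t_1<n_1$. Arrange a Bernoulli waveform by the same rule in a mask of size $n_1\times\lceil N/n_1\rceil$, with zeros in unused positions. Each value $y_{\rm lin}(t)$ is a sum of at most two pixels of the two-dimensional linear convolution of mask and image. So at most $4m$ fixed detector pixels give $Ax$.

Images that are $S$-sparse in an orthonormal wavelet basis are therefore recovered from $O(S\log(en/S))$ fixed pixels. This application motivates [1], but coherence bounds do not reach it. Other convex regularizers are covered by taking $T$ to be the unit vectors of a descent cone [20].

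## III. THEORY

A signal much shorter than the waveform has a spectrum that is nearly constant on short bands of frequencies. If enough of its energy is spread over many bands, concentration of measure applies. Otherwise we use the many independent noise coordinates inside each band. A small change of these coordinates, made band by band, produces a test vector whose aliases are small in every band.

### 3.1 Notation and tools

The letter $C$ denotes numerical constants that may change from line to line. We use three published facts.

**(F1)** (Gaussian concentration and Talagrand's convex concentration [21].) If $f$ is a seminorm with $f(v)\le\rho\|v\|$, then in both ensembles

$$\Pr\big(|f(h)-\mathbb Ef(h)|>\rho t\big)\le2e^{-t^2/C}.$$

Consequently $\operatorname{Var}f(h)\le C\rho^2$. For $\ell\ge1$ and at most $e^\ell$ matrices $B_b$, a union bound gives

$$\Big(\mathbb E\max_b\|B_bh\|^2\Big)^{1/2}\le\max_b\|B_b\|_F+C\sqrt\ell\,\max_b\|B_b\|.\tag{3.1}$$

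**(F2)** (Maurey [22].) If $\zeta$ is standard Gaussian and $\mathcal K$ is closed, then $\mathbb E\exp(\operatorname{dist}(\zeta,\mathcal K)^2/4)\le1/\Pr(\zeta\in\mathcal K)$.

**(F3)** (Majorizing measures [23].) There are sets $T_i\subset T$ with $|T_i|\le2^{2^i}$ and maps $\pi_i:T\to T_i$ such that $\sum_{i\ge0}2^{i/2}\|x-\pi_i(x)\|\le Cw(T)$ for all $x\in T$.

Until the end of Section 3.4, fix a number $\ell$ and an integer $L$ with

$$\ell\ge\log(N/\delta),\qquad L\ge K_0\ell,\qquad\varepsilon:=Ln/N\le1/K_0.\tag{3.2}$$

The constant $K_0\ge9$ is chosen in the proof of Theorem 3.5. The constants introduced before that choice do not depend on it.

Partition $\{0,\dots,\lfloor N/2\rfloor\}$ into intervals $I_1,\dots,I_M$, each with between $L$ and $2L$ elements. Let $V_b\subset\mathbb R^N$ consist of the vectors with frequencies in $I_b\cup(-I_b)$, and let $P_b$ be the orthogonal projection onto $V_b$. These spaces form an orthogonal decomposition of $\mathbb R^N$, and $L\le\dim V_b\le4L$. For a set $J$ of bands, write $P_J=\sum_{b\in J}P_b$, with range $V_J$.

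Define

$$H_xv=\frac{v*x}{\sqrt N},\qquad Gv=\sqrt{N/m}\,\big(v(t)\big)_{t\in\Omega},\qquad D=G^TG-I.$$

Then $Ax=GH_xh$, and $H_x$ commutes with every $P_b$. For $x,x'\in\mathbb R^N$, whiteness gives

$$\mathbb E\langle GH_xh,GH_{x'}h\rangle=\langle x,x'\rangle.\tag{3.3}$$

The sampling set enters only through a number $\nu>0$ such that

$$\|P_{b'}DP_b\|_F+\sqrt\ell\,\|P_{b'}DP_b\|\le L\nu\qquad\text{for all }b,b'.\tag{3.4}$$

We put $\sigma=\nu\sqrt L$.

Let $\hat x(\theta)=\sum_tx(t)e^{-2\pi it\theta}$, and set

$$s_b(x)=\sqrt{L/N}\,\max_{j\in I_b}|\hat x(j/N)|=\sqrt L\,\|P_bH_x\|.$$

Parseval's identity gives $\|P_bx\|\le2s_b(x)$. Let $Q$ be the real orthogonal matrix whose Fourier multiplier is $i$ for $0<j<N/2$, $-i$ at the opposite frequencies, and $1$ for $j\in\{0,N/2\}$.

**Lemma 3.1**: *Let $x\in\mathbb R^n$ and $s_b=s_b(x)$. Then $\|s\|\le2\|x\|$. Moreover, there are $a,a',o\in\mathbb R^M$ with $a_b^2+a_b'^2=s_b^2$ and $\|o\|\le9\varepsilon\|x\|$ such that, for all $b$ and $v$,*

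$$\big\|\sqrt LP_bH_x-(a_bI+a_b'Q)P_b\big\|\le\sqrt2\,o_b,\qquad\sqrt L\,\|P_bH_xv\|\ge(s_b-o_b)\|P_bv\|.$$

**Proof**

Let $\Delta_b=\bigcup_{j\in I_b}[j/N,(j+1)/N)$ and $o_b=\sqrt{L/N}\int_{\Delta_b}|\hat x'|$. Since $\int_0^1|\hat x'|^2\le(2\pi n)^2\|x\|^2$, Cauchy's inequality gives $\|o\|^2\le8\pi^2\varepsilon^2\|x\|^2$. Every smooth function on an interval $\Delta$ satisfies

$$\sup_\Delta|f|\le\Big(\frac1{|\Delta|}\int_\Delta|f|^2\Big)^{1/2}+\int_\Delta|f'|.\tag{3.5}$$

Hence $s_b\le(\int_{\Delta_b}|\hat x|^2)^{1/2}+o_b$, and $\|s\|\le(1+9\varepsilon)\|x\|\le2\|x\|$.

The multiplier of $\sqrt LH_x$ is $\xi_j=\sqrt{L/N}\,\hat x(j/N)$. Let $a_b+ia_b'$ be a value of largest modulus on $I_b$. Then $|\xi_j-a_b-ia_b'|\le o_b$ on $I_b$, and the conjugate bound holds on $-I_b$. For $j\in I_b\cap\{0,N/2\}$, the number $\xi_j$ is real, so $|\xi_j-a_b-a_b'|\le\sqrt2\,o_b$. Both inequalities follow. ∎

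### 3.2 Balancing the aliases

Define a seminorm and a convex potential on $\mathbb R^N$ by

$$|z|_*=\max\Big(\|Gz\|,\ \sigma^{-1}\max_b\|P_bDz\|\Big),$$

$$\Phi(z)=1+\|Gz\|^2+\frac4\ell\log\sum_b\exp\Big(\frac{\ell\,\|P_bDz\|^2}{4\sigma^2}\Big).$$

Then $\Phi(z)\ge1+|z|_*^2$ and $\Phi(0)\le5$.

**Lemma 3.2**: *For every $z\in\mathbb R^N$, every band $b$ and $0<|a|\le1$, the closed convex set*

$$\mathcal K(z,b,a)=\big\{\zeta\in V_b:\ \Phi(z+a\zeta/\sqrt L)\le(1+14a^2)\Phi(z)\big\}$$

*has standard Gaussian measure at least $1/4$ in $V_b$.*

**Proof**

Let $\zeta$ be standard Gaussian in $V_b$, and put $X=a\zeta/\sqrt L$. The diagonal of $P_b$ is constant, so $\|GP_b\|_F^2=\dim V_b\le4L$. Thus

$$\mathbb E\|G(z+X)\|^2\le\|Gz\|^2+4a^2.$$

Put $\theta=\ell/(4\sigma^2)$. Fix $b'$, and let $Y=P_{b'}Dz$ and $B=aP_{b'}DP_b/\sqrt L$. By (3.4), $\|B\|_F^2\le a^2\sigma^2$ and $2\theta\|B\|^2\le a^2/2$. For a standard normal $\gamma$ and real $y,r$ with $2\theta r^2\le a^2/2$,

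$$\mathbb Ee^{\theta(y+r\gamma)^2}=(1-2\theta r^2)^{-1/2}\exp\frac{\theta y^2}{1-2\theta r^2}\le\exp\big(2\theta r^2+(1+a^2)\theta y^2\big).$$

Applying this along the singular vectors of $B$ gives

$$\mathbb Ee^{\theta\|Y+B\zeta\|^2}\le\exp\big(a^2\ell/2+(1+a^2)\theta\|Y\|^2\big).$$

Now sum over $b'$, use $\sum u_{b'}^{1+a^2}\le(\sum u_{b'})^{1+a^2}$ for positive $u_{b'}$, and apply Jensen's inequality to the logarithm. We obtain

$$\mathbb E\Phi(z+X)\le(1+a^2)\Phi(z)+6a^2\le(1+7a^2)\Phi(z).$$

The variable $\frac12[\Phi(z+X)+\Phi(z-X)]-\Phi(z)$ is nonnegative by convexity, and its mean is at most $7a^2\Phi(z)$. By Markov's inequality, it is at most $14a^2\Phi(z)$ with probability at least $1/2$. On that event $\zeta$ or $-\zeta$ lies in $\mathcal K(z,b,a)$. The claim follows by symmetry. ∎

**Lemma 3.3**: *There is a numerical constant $C_1\ge1$ such that, for each fixed orthogonal matrix $O$, the following holds with probability at least $1-\delta/8$. For every $a\in\mathbb R^M$ there is $z\in V_{\operatorname{supp}a}$ with*

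$$\Big\|z-\frac1{\sqrt L}\sum_ba_bP_bOh\Big\|\le C_1\sqrt{\ell/L}\,\|a\|,\qquad|z|_*\le C_1\|a\|.$$

The proof visits the bands in decreasing order of $|a_b|$ and moves the noise in each band to the nearest point of the set in Lemma 3.2. The union bound costs $O(\log N)$ per band, while a band carries noise energy of order $L$.

**Proof**

Define

$$q(v)=\sup_{\|a\|=1}\ \min_{z\in V_{\operatorname{supp}a}}\Big(\sqrt{L/\ell}\,\Big\|z-\frac1{\sqrt L}\sum_ba_bP_bv\Big\|+|z|_*\Big).$$

This is a seminorm, and the choice $z=0$ gives $q(v)\le\|v\|/\sqrt\ell$. We first show that $\mathbb Eq(g)\le C$ for a standard Gaussian $g\in\mathbb R^N$.

Call $((b_1,a_1),\dots,(b_k,a_k))$ a *path* if the bands $b_i$ are distinct, the $a_i$ are nonzero multiples of $1/N$, and $\sum a_i^2\le1$. There are at most $N^{2k}$ paths of length $k$. Along a path, start from $z_0=0$. Let $\zeta_i$ be the point of $\mathcal K(z_{i-1},b_i,a_i)$ nearest to $P_{b_i}g$, and put

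$$z_i=z_{i-1}+a_i\zeta_i/\sqrt L,\qquad d_i=\|\zeta_i-P_{b_i}g\|.$$

These quantities depend only on $g$ and the first $i$ steps of the path. By construction,

$$|z_k|_*^2\le\Phi(z_k)\le5e^{14}.\tag{3.6}$$

For a fixed path, $z_{i-1}$ and $d_1,\dots,d_{i-1}$ are functions of $P_{b_1}g,\dots,P_{b_{i-1}}g$. These are independent of $P_{b_i}g$. Lemma 3.2 and (F2), applied successively, give

$$\mathbb E\exp\big((d_1^2+\dots+d_k^2)/4\big)\le4^k.$$

Let $R$ be the maximum of $(d_1^2+\dots+d_k^2)/k$ over all paths of all lengths. Then

$$\Pr(R>t)\le\sum_{k\ge1}\big(4N^2e^{-t/4}\big)^k,$$

so $\mathbb ER\le C\log N\le C\ell$.

Given a unit vector $a$, round its entries toward zero to multiples of $1/N$. List the nonzero rounded entries in decreasing order of modulus. This gives a path, whose endpoint $z_k$ lies in $V_{\operatorname{supp}a}$. With $a_{k+1}=0$, orthogonality and summation by parts give

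$$L\Big\|z_k-\frac1{\sqrt L}\sum_ia_iP_{b_i}g\Big\|^2=\sum_ia_i^2d_i^2=\sum_i(a_i^2-a_{i+1}^2)\sum_{j\le i}d_j^2\le R\sum_ia_i^2\le R.$$

The rounding changes $\sum_ba_bP_bg$ by at most $\|g\|/N$ in norm. Together with (3.6), this yields

$$q(g)\le\sqrt{R/\ell}+\|g\|/N+\sqrt5\,e^7.$$

Hence $\mathbb Eq(Og)=\mathbb Eq(g)\le C$.

A Bernoulli waveform can be written as $h=\operatorname{sign}(g)=\sqrt{\pi/2}\,\mathbb E[g\mid h]$. Jensen's inequality then gives $\mathbb Eq(Oh)\le\sqrt{\pi/2}\,\mathbb Eq(Og)$. In either ensemble, (F1) gives

$$\Pr\big(q(Oh)>C+t\big)\le2e^{-\ell t^2/C}.$$

By (3.2), this is at most $\delta/8$ for a large numerical $t$. ∎

### 3.3 Test vectors with a bounded spectrum

Fix $\lambda\ge\sigma$. For a set $J$ of bands, define

$$U_J=\{u\in\mathbb R^m:\ \|u\|\le1,\ \|P_bG^Tu\|\le\lambda\text{ for all }b\notin J\},$$

$$p_J(x)=\max_{u\in U_J}\langle u,GP_{J^c}H_xh\rangle.$$

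This is a seminorm in $x$ and a seminorm in $h$, and $p_\emptyset(x)\le\|Ax\|$. For $x\in\mathbb S^{n-1}$, let $J(x)=\{b:s_b(x)>\lambda\}$ be the set of heavy bands. Lemma 3.1 gives $|J(x)|\le4/\lambda^2$.

**Lemma 3.4**: *For all $J$ and all $x\in\mathbb R^n$,*

$$p_J(x)\le\frac{2\lambda}{\sqrt L}\|x\|\|h\|,\qquad\mathbb Ep_J(x)\le\|P_{J^c}x\|.\tag{3.7}$$

*There is a numerical constant $C_2\ge1$ such that, for $x\in\mathbb S^{n-1}$,*

$$\mathbb Ep_\emptyset(x)\ge\frac{\|P_{J(x)^c}x\|^2}{C_2}-\frac{C_2\lambda}{\sqrt L}.\tag{3.8}$$

**Proof**

For $u\in U_J$,

$$\|H_x^TP_{J^c}G^Tu\|^2\le\sum_{b\notin J}\frac{s_b(x)^2\lambda^2}L\le\frac{4\lambda^2\|x\|^2}L.$$

This gives the first bound in (3.7), for every vector $h\in\mathbb R^N$. The second follows from $\|u\|\le1$, the identity $P_{J^c}H_x=H_{P_{J^c}x}$, and (3.3).

For (3.8), let $J=J(x)$ and $u=GP_{J^c}H_xh$. Put

$$\rho=\max\Big(\|u\|,\ \lambda^{-1}\max_b\|P_bG^Tu\|\Big),$$

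so that $u\in\rho\,U_\emptyset$. We have $\mathbb E\|u\|^2\le1$ and

$$P_bG^Tu=\Big(P_bP_{J^c}H_x+\sum_{b'\notin J}P_bDP_{b'}H_x\Big)h.$$

By the definition of $J$, the first matrix has operator norm at most $\lambda/\sqrt L$ and Frobenius norm at most $2\lambda$. The terms of the sum act on mutually orthogonal subspaces. By (3.4) and $\|s\|\le2$, the sum has Frobenius norm at most $2\sigma$ and operator norm at most $2\sigma/\sqrt\ell$. Since $L\ge\ell$ and $\lambda\ge\sigma$, inequality (3.1) gives $\mathbb E\rho^2\le C$.

Using (3.3), Cauchy's inequality and the variance bound in (F1), we get

$$\|P_{J^c}x\|^2=\mathbb E\langle u,Ax\rangle\le\mathbb E[\rho\,p_\emptyset(x)]\le C\big(\mathbb Ep_\emptyset(x)^2\big)^{1/2}\le C\big(\mathbb Ep_\emptyset(x)+C\lambda/\sqrt L\big).$$

This is (3.8). ∎

### 3.4 The lower bound for a general sampling set

**Theorem 3.5**: *There are numerical constants $K_0,c_0$ such that (3.2), (3.4) and*

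$$K_0\nu^2\big(w(T)^2+\log(1/\delta)\big)\le1\tag{3.9}$$

*imply (1.4).*

**Proof**

Set

$$C_3=4C_1,\quad\Gamma=2400C_3,\quad\lambda=\Gamma\sigma,\quad\eta_1=\frac1{600C_3},\quad\eta=\frac{\eta_1^2}{4C_2}.$$

Then $\lambda/\sqrt L=\Gamma\nu$ and $\eta\le\eta_1$.

*Step 1: the good event.* Since $L\le\mathbb E\|P_bh\|^2\le4L$, (F1) shows that for large $K_0$,

$$\tfrac12\sqrt L\le\|P_bh\|\le3\sqrt L\qquad\text{for all }b\tag{3.10}$$

with probability at least $1-\delta/4$. The conclusion of Lemma 3.3 holds for both $O=I$ and $O=Q$ with probability at least $1-\delta/4$.

Take $T_i,\pi_i$ from (F3). For a large constant $K_1$, let $k=2^{i_0}$ be the least power of two with $k\ge K_1(w(T)^2+\log(1/\delta))$. By (3.9), $\nu\sqrt k\le\sqrt{2K_1/K_0}$. Put

$$\mathcal J=\{\emptyset\}\cup\{J(x_0):x_0\in T_{i_0}\},\qquad X_{i_0}=T_{i_0},\qquad X_i=T_i-T_{i-1}\quad(i>i_0),$$

where $T_i-T_{i-1}$ is the set of differences. Then $|\mathcal J||X_i|\le2^{2^{i+2}}$. By (F1), (3.7) and a union bound,

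$$|p_J(v)-\mathbb Ep_J(v)|\le C\Gamma\nu2^{i/2}\|v\|\qquad(J\in\mathcal J,\ v\in X_i,\ i\ge i_0)$$

with probability at least $1-e^{-k}\ge1-\delta/2$. We work on the intersection of these three events, which has probability at least $1-\delta$.

Fix $x\in T$ and let $x_0=\pi_{i_0}(x)$. Sum over the increments $v=\pi_i(x)-\pi_{i-1}(x)$, $i>i_0$, using $\mathbb Ep_J(v)\le\|v\|$ and (F3). This gives

$$p_J(x-x_0)\le C\big(k^{-1/2}+\Gamma\nu\big)w(T)\qquad(J\in\mathcal J).$$

Also $\|x-x_0\|\le Cw(T)/\sqrt k$ and $|p_J(x_0)-\mathbb Ep_J(x_0)|\le C\Gamma\nu\sqrt k$. Choose $K_1$ and then $K_0$ so large that these three bounds, and the number $C_2\Gamma\nu$, are all at most $\eta$. Then

$$\|x-x_0\|\le\eta,\qquad|p_J(x)-\mathbb Ep_J(x_0)|\le2\eta\quad(J\in\mathcal J).\tag{3.11}$$

From now on $J=J(x_0)$.

*Step 2: spread spectrum.* Suppose that $\|P_{J^c}x_0\|\ge\eta_1$. By (3.8) and (3.11),

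$$\|Ax\|\ge p_\emptyset(x)\ge4\eta-\eta-2\eta=\eta.$$

*Step 3: concentrated spectrum.* Suppose that $\|P_{J^c}x_0\|<\eta_1$. By (3.7) and (3.11),

$$p_J(x)\le3\eta_1,\qquad\|P_Jx\|\ge0.99.$$

Let $y=P_JH_xh$, and take $s,a,a',o$ from Lemma 3.1 applied to $x$. That lemma and (3.10) give, for large $K_0$,

$$\|y\|\le3\|s\|\le6,\qquad\|y\|\ge\tfrac12\big(\tfrac12\|P_Jx\|-9\varepsilon\big)\ge\tfrac15.$$

Apply Lemma 3.3 to the restriction of $a$ to $J$ with $O=I$, and to the restriction of $a'$ to $J$ with $O=Q$. Both restrictions have norm at most $2$. The sum $z\in V_J$ of the two resulting vectors satisfies, for large $K_0$,

$$|z|_*\le C_3,\qquad\|z-y\|\le C_3\sqrt{\ell/L}+27\sqrt2\,\varepsilon\le\tfrac1{10}.$$

We test $Ax$ against $Gz$:

$$\langle Gz,Ax\rangle=\langle z,y\rangle+\langle Dz,y\rangle+\langle Gz,GP_{J^c}H_xh\rangle.$$

The first term is at least $\|y\|(\|y\|-1/10)\ge1/50$. For the second,

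$$|\langle Dz,y\rangle|\le C_3\sigma\sum_{b\in J}\|P_by\|\le C_3\sigma\sqrt{|J|}\,\|y\|\le\frac{12C_3\sigma}\lambda=\frac1{200}.$$

For the third, note that $P_bz=0$ for $b\notin J$, so $P_bG^TGz=P_bDz$ for these bands. Hence $\pm Gz/C_3\in U_J$, and the third term has modulus at most $C_3\,p_J(x)\le1/200$.

Since $\|Gz\|\le C_3$, we conclude that $\|Ax\|\ge1/(100C_3)\ge\eta$. The theorem holds with $c_0=\eta$. ∎

### 3.5 Construction of the sampling set

In the unitary Fourier basis, $D$ has entries $\varphi(j-j')$. So $P_{b'}DP_b$ has the same operator and Frobenius norms as the submatrix with rows $I_{b'}\cup(-I_{b'})$ and columns $I_b\cup(-I_b)$. This submatrix consists of at most four Toeplitz blocks, each of size at most $2L\times2L$.

**Lemma 3.6**: *Suppose that (3.2) holds, $m$ divides $N$, and $m\ge L$. In deterministic time polynomial in $N$, one can choose a point in each of the $m$ consecutive intervals of length $N/m$ so that (3.4) holds with*

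$$\nu=\frac C{\sqrt m}\Big(1+\frac\ell{\sqrt L}\Big).$$

**Proof**

For $k\in\mathbb Z_N$, $d\le4L$ and $v\in\mathbb C^d$ with $\|v\|\le2$, let

$$f(t)=\sum_{0\le l<d,\ k+l\not\equiv0}v_l\,e^{-2\pi i(k+l)t/N}.$$

Then $f$ sums to zero over $\mathbb Z_N$, and $\sum_{t\in\Omega}f(t)=m\sum_lv_l\varphi(k+l)$. Up to a factor of modulus one, $f$ is a trigonometric polynomial in $t/N$ of degree less than $d$. Let $\beta_i$ be the maximum of $|f|$ on the $i$th interval. By (3.5) and Cauchy's inequality,

$$\Big(\sum_i\beta_i^2\Big)^{1/2}\le\sqrt m\,\|v\|+\frac{2\pi d\|v\|}{\sqrt m}\le C\sqrt m.$$

We use two families of vectors $v$.

1. With $d=d_0=\lceil\log N\rceil$, take all points of norm at most $2$ in the lattice $(2d_0)^{-1/2}(\mathbb Z+i\mathbb Z)^{d_0}$. Every unit vector is within $1/2$ of such a point. By a volume bound there are at most $C^{d_0}=N^{O(1)}$ of them.
2. With $d=4L$, take $v_l=(4L)^{-1/2}e^{2\pi ilr/(4L)}$ for $0\le r<4L$.

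Let $\mathcal F$ consist of $\pm\operatorname{Re}f$ and $\pm\operatorname{Im}f$, for these $v$ and all $k$. It has $N^{O(1)}$ members and can be listed in polynomial time. With $\theta=\sqrt{(\log N)/m}$, put

$$Z(t_1,\dots,t_m)=\sum_{F\in\mathcal F}\exp\Big(\theta\sum_iF(t_i)\Big).$$

If the $t_i$ are independent and uniform in their intervals, each sum $\sum_iF(t_i)$ has mean zero. Hoeffding's lemma bounds the mean of each exponential by $\exp(\theta^2\sum_i\beta_i^2/2)$. Thus $\mathbb EZ\le N^C$.

Fix $t_1,t_2,\dots$ in turn, each time minimizing the conditional expectation of $Z$. This expectation is a sum of products of averages over single intervals, so it is computable in polynomial time. Relative accuracy $1/m$ at each step loses only a constant factor overall. The resulting set has $Z\le N^C$. Therefore

$$\Big|\sum_lv_l\varphi(k+l)\Big|\le C\sqrt{(\log N)/m}$$

for every $k$ and every listed $v$.

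The first family gives $\sum_{l<d_0}|\varphi(k+l)|^2\le C(\log N)/m$ for every $k$. Summing over $\lceil4L/d_0\rceil$ consecutive windows, and also using the second family, we obtain

$$\sum_{l<4L}|\varphi(k+l)|^2\le\frac{CL}m,\qquad\max_r\Big|\sum_{l<4L}\varphi(k+l)e^{2\pi ilr/(4L)}\Big|\le C\sqrt{\frac{L\log N}m}.$$

Each of the four Toeplitz blocks is a submatrix of a $4L\times4L$ circulant matrix with first column $(\varphi(k+l))_{l<4L}$, for some $k$. The first estimate bounds the Frobenius norm of this circulant by $CL/\sqrt m$. The second bounds its eigenvalues, and hence its operator norm, by $C\sqrt{L\ell/m}$. This gives (3.4). ∎

### 3.6 Proof of the main theorems

**Proof of Theorem 1.1**

Let $\ell=K_2\log(n/\delta)$. Take $L=\lceil K_0\ell^2\rceil$ for the first statement and $L=\lceil K_0\ell\rceil$ for the second. Let $N$ be the least multiple of $m$ with $N\ge K_0nL$. For a large constant $K_2$ we have $\ell\ge\log(N/\delta)$, so (3.2) holds. The length $N$ is as claimed.

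If $m\ge L$, Lemma 3.6 gives $\nu^2\le C/m$ in the first case and $\nu^2\le C\ell/m$ in the second. Theorem 3.5 then gives (1.4).

If $m<L$, let $\Omega$ consist of the multiples of $N/m$. Their spacing is at least $n$, so the entries $h(t-j)$ of $\sqrt mA$ are independent. For such matrices, [24] gives

$$\sup_{x\in T}\big|\|Ax\|-1\big|\le\frac{C\big(w(T)+\sqrt{\log(1/\delta)}\big)}{\sqrt m}$$

with probability at least $1-\delta$. This implies (1.4). ∎

**Proof of Theorem 1.2**

Let $T=\{\Psi\beta:\|\beta\|=1,\ \|\beta\|_1\le4\sqrt S\}$. For such $\beta$ and any $g$,

$$\langle g,\beta\rangle\le\|g_S\|+4\sqrt S\,\|g-g_S\|_\infty\le5\|g_S\|.$$

The standard bound $\mathbb E\|g_S\|\le C\sqrt{S\log(en/S)}$ gives $w(T)^2\le CS\log(en/S)$. So Theorem 1.1 applies to $T$.

On the event in (1.4), let $\beta=\hat\alpha-\alpha$. Feasibility and minimality give

$$\|A\Psi\beta\|\le2\tau,\qquad\|\beta\|_1\le2\sqrt S\,\|\beta\|+2\|\alpha-\alpha_S\|_1.$$

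If $\|\beta\|_1\le4\sqrt S\|\beta\|$, then $\|\beta\|\le2\tau/c_0$. Otherwise the second inequality gives $\|\beta\|\le\|\alpha-\alpha_S\|_1/\sqrt S$. ∎

**Proof of Theorem 1.3**

Take $\ell=\log(N/\delta)$ and $L=\lceil K_0\ell\rceil$. Then (3.2) holds for large $K$. The submatrix representing $P_{b'}DP_b$ has at most $(4L)^2$ entries, each of modulus at most $\kappa$. So (3.4) holds for every positive $\nu\ge8\kappa\sqrt\ell$, and Theorem 3.5 gives (1.4). The recovery statement follows as in the preceding proof. ∎

**Proof of Theorem 1.4**

Let $r=N/n=o(\log n)$, and let $\gamma_j$ be the unitary Fourier coefficients of $h$. The variables $|\gamma_j|^2$, $0\le j\le N/2$, are independent with mean one. They are exponential for $0<j<N/2$. Parseval's identity and the usual bound on the Dirichlet kernel give

$$\|H_{\psi_k}h\|^2=\sum_{0\le j\le N/2}\omega_{kj}|\gamma_j|^2,\qquad0\le\omega_{kj}\le\min\Big(\frac4r,\frac r{|j-kr|^2}\Big).$$

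Fix an integer $R\ge2$, and let $d=2\lceil Rr\rceil\le3Rr$. Let $W_k$ consist of the $d$ integers nearest to $kr$. Then $\sum_{j\notin W_k}\omega_{kj}\le4/R$.

Restrict $k$ to the $n'=\lfloor n/(16R)\rfloor$ multiples of $4R$ in $(0,n/4]$. For large $n$, the windows $W_k$ are disjoint and lie in $(0,N/2)$. The sums $Z_k=\sum_{j\in W_k}|\gamma_j|^2$ are then independent and identically distributed. Let $k^*$ be the index of the smallest.

Condition on $k^*$. By exchangeability, every other $Z_k$ has conditional mean at most $n'd/(n'-1)\le2d$. Hence each $|\gamma_j|^2$ with $j\notin W_{k^*}$ has conditional mean at most $2$, and

$$\mathbb E\|H_{\psi_{k^*}}h\|^2\le\frac4r\,\mathbb E\min_kZ_k+\frac8R.$$

We have $\Pr(Z_k\le d/R^2)\ge(2R^2)^{-d}=n^{-o(1)}$. The minimum is at most $d/R^2$ unless all sums but the first exceed this level, and it is always at most the first sum. Therefore

$$\mathbb E\min_kZ_k\le\frac d{R^2}+d\big(1-n^{-o(1)}\big)^{n'-1}.$$

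It follows that $\mathbb E\|H_{\psi_{k^*}}h\|^2\le20/R+o(1)$.

A cyclic shift of $h$ changes neither its law nor $k^*$. So $\mathbb E(h*\psi_{k^*})(t)^2$ does not depend on $t$, and for every $\Omega$,

$$\mathbb E\|A\psi_{k^*}\|^2=\mathbb E\|H_{\psi_{k^*}}h\|^2\le20/R+o(1).$$

Since $R$ is arbitrary, the theorem follows. ∎

## IV. CONCLUSION

White random convolution at well-chosen fixed locations needs the same order of samples as a Gaussian matrix, for every sparsity basis. Once the waveform is moderately longer than the signal, a checkable condition on the sampling set replaces coherence with the Fourier basis.

We proved the lower bound that recovery requires. We do not claim the RIP, and the constants have not been optimized. One gap remains: length $n\log n$ is necessary for Gaussian waveforms, and it suffices with an extra logarithm in $m$, but our proof of the optimal $m$ uses length $n\log^2n$. We do not know whether a deterministic construction can attain both optimal orders for all $m$.

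## References

[1] Y. Xiang, L. Li, and F. Li, "Compressive sensing by white random convolution," arXiv:0909.2737, 2009.

[2] J. Romberg, "Compressive sensing by random convolution," *SIAM J. Imaging Sci.*, 2, 2009.

[3] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, 26, 2010.

[4] J. Tropp, M. Wakin, M. Duarte, D. Baron, and R. Baraniuk, "Random filters for compressive sampling and reconstruction," *Proc. ICASSP*, 2006.

[5] H. Rauhut, J. Romberg, and J. Tropp, "Restricted isometries for partial random circulant matrices," *Appl. Comput. Harmon. Anal.*, 32, 2012.

[6] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 67, 2014.

[7] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," arXiv:1411.7630.

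[8] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, 28, 2018.

[9] M. Huang, Y. Pang, and Z. Xu, "Improved bounds for the RIP of subsampled circulant matrices," arXiv:1808.07333.

[10] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, 43, 2011.

[11] S. Oymak, B. Recht, and M. Soltanolkotabi, "Isometric sketching of any set via the restricted isometry property," arXiv:1506.03521.

[12] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[13] J. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, 25, 2008.

[14] N. Ailon and E. Liberty, "Fast dimension reduction using Rademacher series on dual BCH codes," *Discrete Comput. Geom.*, 42, 2009.

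[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.*, 1317, 1988.

[16] S. Mendelson, "Learning without concentration," *J. ACM*, 62, 2015.

[17] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, 23, 1977.

[18] P. Raghavan, "Probabilistic construction of deterministic algorithms: approximating packing integer programs," *J. Comput. System Sci.*, 37, 1988.

[19] N. Katz, "An estimate for character sums," *J. Amer. Math. Soc.*, 2, 1989.

[20] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 12, 2012.

[21] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[22] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, 1, 1991.

[23] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

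[24] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," *Lecture Notes in Math.*, 2169, 2017.
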